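# Exact Thresholds for the Model Error in Price Coordination with Feedback, Measured in Non-Hilbert Norms

Claude

*Autonomous unpublished manuscript*

The Interaction Balance Method with Feedback is studied for an affine model with a smooth, strongly concave dual function. The response of the real system to a price change may differ from the predicted response by a fraction $\rho$, measured in an arbitrary equivalent norm. A coordinating price exists for every $\rho<1$. We ask when it can be approached at a guaranteed speed by a coordinator that observes only the real imbalance and does not know the local costs.

For interactions in $L^2(0,1;Y)$ the threshold is exactly $1/\sigma$, where $\sigma$ is the norm of the operator $v\mapsto v-\int_0^1v$. Below it a rule without memory converges linearly. Above it, linear-quadratic systems of bounded condition number keep any deterministic coordinator from reducing the imbalance during any prescribed number of experiments. The threshold is at least $1/2$ and equals $1$ only for Hilbert norms. It equals $n/(2n-2)$ for the maximum or sum norm on $n\geqslant5$ channels.

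## 1. Introduction

In the Interaction Balance Method with Feedback (IBMF) a coordinator announces prices and the local units optimize with approximate models. Their controls are applied to the real system, and the measured imbalance is used to correct the prices [4]. Ruszczyński [11] proved that correction through a constant linear gain converges when the model is accurate enough. He measures the accuracy in a Hilbert norm.

For a system with many channels the accuracy may be known in another form, for instance as a bound on the worst channel. The existence of a coordinating price follows from the contraction principle and is indifferent to the norm. We ask whether the task of *finding* that price is equally indifferent. It is not, and the loss is given exactly by a projection constant of the norm.

The closest results concern gradient methods with relative error. In the Euclidean norm every relative error below one is admissible [10]. Recent work in that norm studies its effect on acceleration, through upper bounds [7] and through lower bounds built from linear perturbations [12]. The robustness tests for feedback optimization in [3] also rest on a scalar product. Transferred to the maximum norm on $n$ channels by equivalence of norms, the Euclidean condition becomes $\rho<1/\sqrt n$. We show that the exact bound is $2/(1+\sqrt n)$ for linear gains chosen independently of the costs, whereas a nonlinear rule tolerates $\rho<1/2$ for every $n$. We know of no earlier exact threshold for general norms, and of no earlier obstruction at $\rho<1$ that excludes every guaranteed rate for methods with unlimited memory.

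Sections 2 and 3 formulate the problem. The algorithm is defined in sec. 4 and its convergence is proved in sec. 5. Section 6 shows that the convergence condition is necessary; theorem 3 there is the main result. The threshold is evaluated in sec. 7.

## 2. Formal description of the system

Controls $c$ and interactions $u$ belong to real Hilbert spaces $C$ and $U$, with $\dim U\geqslant2$. The scalar product is $\langle\cdot,\cdot\rangle$ and its norm is $|\cdot|$. A control produces the interactions $u_m(c)$ in the model and $u_*(c)$ in the real system. For $x=(c,u)$ we write, as in [11],

$$D(x)=u-u_m(c),\qquad D_*(x)=u-u_*(c).$$

The model is continuous and affine throughout. The operator $G$ of [11] then equals $FD$ with a constant invertible $F$, and we absorb $F^*$ into the price. The local problems, taken together, become

$$\varphi(p)=\min_{x\in CU}\,[Q(x)+\langle p,D(x)\rangle],\tag{1}$$

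where $Q$ is the total cost and $CU$ is the feasible set. Let $\bar x(p)=(\bar c(p),\bar u(p))$ be the solution. The *model imbalance* and the *real imbalance* are

$$g(p)=D(\bar x(p)),\qquad r(p)=D_*(\bar x(p)).$$

The coordinator seeks $\tilde p$ with $r(\tilde p)=0$. One evaluation of $r$ is called an *experiment*.

In these variables the algorithm of [11] is

$$p^{k+1}=p^k+\varepsilon E\,r(p^k),\qquad E=(D_0AD_0^*)^{-1},\tag{2}$$

where $D_0$ is the linear part of $D$ and $A$ is a free operator. Taking for $A$ the projection of $C\times U$ onto $U$ gives $E=I$.

Iteration (2) needs neither the costs nor the values of $g$, and we retain this restriction on information. A *deterministic coordinator* consists of a price $p^0$ and arbitrary maps giving $p^{k+1}$ in terms of $r(p^0),\dots,r(p^k)$. It may depend on the model equations and on the norm and constants of sec. 3. It has no other knowledge of $Q$, $CU$ or $u_*$.

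## 3. Relevant assumptions

Errors are measured in a second, equivalent norm on $U$, scaled so that

$$\|v\|\leqslant|v|\leqslant d\,\|v\|.$$

We use the same two symbols for the operator norms, so that $\|T\|\leqslant d\,|T|$. The following conditions are imposed for all $p,p'\in U$.

**B1)** Problem (1) has a unique solution, and for some $0<\mu\leqslant L$

$$\mu|p-p'|^2\leqslant-\langle g(p)-g(p'),p-p'\rangle,\qquad|g(p)-g(p')|\leqslant L|p-p'|.$$

**B2)** For some $0<\rho<1$

$$\big\|[r(p)-r(p')]-[g(p)-g(p')]\big\|\leqslant\rho\,\|g(p)-g(p')\|.$$

Assumption B1 is a global counterpart of the convexity and independence assumptions of [11]. Since $g$ is a continuous supergradient of the concave function $\varphi$, we have $g=\nabla\varphi$. Neither $g$ nor $r$ has to be differentiable.

Assumption B2 is a nearness condition in the sense of Campanato [2]. For an affine model, inequality (15) of [11] and hypothesis (i) of its theorem 2 give B2 locally, in a Hilbert norm. In the notation of that paper the constant is $\rho=b_0\tilde L/\xi$, and its hypothesis (iii) says that $\rho<1$.

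Our principal example is a space of time-dependent interactions, $U=L^2(0,1;Y)$. Here $Y\neq\{0\}$ is a separable Hilbert space, possibly $R^n$, with a second norm as above, and

$$|v|^2=\int_0^1|v(t)|^2dt,\qquad\|v\|^2=\int_0^1\|v(t)\|^2dt.$$

All counterexamples will be of the following kind, which we call *test systems*.

**LEMMA 1.** Let $W$ be self-adjoint with $\mu I\leqslant W\leqslant LI$, let $N$ be linear with $\|N\|\leqslant\rho$, and let $\hat p,z\in U$. There is a system with the model $u_m(c)=c$, a strongly convex quadratic cost, no inequality constraints and an affine $u_*$, for which

$$g(p)=-W(p-\hat p),\qquad r(p)=z+(I+N)g(p),\qquad\bar u(p)=-\tfrac\mu2(p-\hat p).\tag{3}$$

It satisfies B1 and B2.

*Proof.* Take $C=U$ and $W_1=W-\frac\mu2I$, and put

$$Q(c,u)=\tfrac1\mu|u|^2+\tfrac12\langle c,W_1^{-1}c\rangle-\langle\hat p,u-c\rangle,\qquad u_*(c)=c-z+NWW_1^{-1}c.$$

Minimization in (1) gives the stated $\bar u(p)$ and $\bar c(p)=W_1(p-\hat p)$. This yields (3), and B1 and B2 follow. ∎

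Such a system consists of one producer, who chooses $c$, and one consumer, who receives $u$.

## 4. An algorithm of coordination

We replace the gain in (2) by a positively homogeneous map $\Phi:U\to U$:

$$p^{k+1}=p^k+\varepsilon\,\Phi(r(p^k)).\tag{4}$$

A pair of vectors $(r,\gamma)$ is *admissible* if $\|r-\gamma\|\leqslant\rho\|\gamma\|$, and *strictly admissible* if the inequality is strict. Every admissible pair satisfies $(1-\rho)\|\gamma\|\leqslant\|r\|\leqslant2\|\gamma\|$. We call $\Phi$ a *descent rule* if there are $a,b>0$ such that

$$\langle\Phi(r),\gamma\rangle\geqslant a\|\gamma\|^2,\qquad|\Phi(r)|\leqslant b\|\gamma\|\qquad\text{for all admissible pairs.}\tag{5}$$

For $\langle\xi,r\rangle=1$ let $P_{r,\xi}v=v-\langle\xi,v\rangle r$. This is a projection whose kernel is spanned by $r$. Define

$$\lambda=\sup_{r\neq0}\ \inf_{\langle\xi,r\rangle=1}\|P_{r,\xi}\|.\tag{6}$$

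Passing to adjoints shows that $\lambda$ is the supremum of the projection constants of the closed hyperplanes in the dual of $(U,\|\cdot\|)$.

Suppose that $\rho\lambda<1$. The rule is constructed in three steps.

1) Fix $\ell>\lambda$ with $\ell\rho<1$.

2) For each $r$ with $\|r\|=1$ choose $\xi_r$ with $\langle\xi_r,r\rangle=1$ and $\|P_{r,\xi_r}\|\leqslant\ell$. Put $\xi_{sr}=\xi_r/s$ for $s>0$.

3) Set

$$\Phi(r)=\|r\|^2\xi_r,\qquad\Phi(0)=0.\tag{7}$$

**LEMMA 2.**

1° If $\rho\lambda<1$, then (7) is a descent rule.

2° $1\leqslant\lambda\leqslant\min\{2,(1+d)/2\}$.

3° If $\rho<2/(1+d)$, then $\Phi(r)=r$ is a descent rule.

*Proof.* Let $(r,\gamma)$ be admissible, $\gamma\neq0$, and put $t=\langle\xi_r,\gamma\rangle$. Since $\gamma-tr=P_{r,\xi_r}(\gamma-r)$,

$$\|\gamma-tr\|\leqslant\ell\rho\|\gamma\|.\tag{8}$$

If $t\leqslant0$, the identity $(1-t)\gamma=(\gamma-tr)-t(\gamma-r)$ would give $1-t\leqslant\ell\rho-t\rho$, which is false. Thus $t>0$, and (8) gives $t\|r\|\geqslant(1-\ell\rho)\|\gamma\|$. Also $|\langle\xi_r,v\rangle|\,\|r\|\leqslant(1+\ell)|v|$ for all $v$. Hence (5) holds with $a=(1-\rho)(1-\ell\rho)$ and $b=2(1+\ell)$.

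A nonzero projection has norm at least one, so $\lambda\geqslant1$. By the Hahn–Banach theorem there is $\xi$ with $\langle\xi,r\rangle=1$ and $|\langle\xi,v\rangle|\leqslant\|v\|/\|r\|$ for all $v$. This gives $\lambda\leqslant2$. Every orthogonal projection $\Pi$ has the form $(I+\Theta)/2$ with $|\Theta|=1$, so $\|\Pi\|\leqslant(1+d)/2$. This proves 2°.

Applying the last bound to the projection of $r-\gamma$ onto the line through $\gamma$, we obtain

$$|\langle r-\gamma,\gamma\rangle|\leqslant\tfrac12(1+d)\rho\,|\gamma|^2.$$

Thus 3° holds with $a=1-\frac12(1+d)\rho$ and $b=2d$. ∎

For $\rho<1/2$ the Hahn–Banach choice of $\xi_r$ is sufficient, with $\ell=2$ in the proof. In $R^n$ with the maximum norm it gives the familiar rule of correcting only the price whose imbalance is largest.

## 5. Convergence analysis

**THEOREM 1.** Let B1 and B2 hold. Then

1° the equation $r(p)=0$ has exactly one solution $\tilde p$;

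2° if $\Phi$ is a descent rule and $0<\varepsilon\leqslant a/(Lb^2)$, then from every $p^0$ the sequence (4) satisfies

$$|p^k-\tilde p|\leqslant\sqrt{L/\mu}\;q^k\,|p^0-\tilde p|,\qquad\|r(p^k)\|\leqslant\frac{2d\sqrt{L/\mu}}{1-\rho}\;q^k\,\|r(p^0)\|,$$

where $q=(1-\varepsilon a\mu/d^2)^{1/2}$.

In particular, 2° applies to (7) when $\rho\lambda<1$, and to (2) with $E=I$ when $\rho<2/(1+d)$.

*Proof.* The map $-g$ is strongly monotone and Lipschitz continuous, hence bijective. By B2 the map

$$\gamma\mapsto\gamma-r(g^{-1}(\gamma))\tag{9}$$

is a contraction of $(U,\|\cdot\|)$. This proves 1°.

Put $\gamma(p)=g(p)-g(\tilde p)$. By B2 the pair $(r(p),\gamma(p))$ is admissible. The convex function

$$V(p)=\varphi(\tilde p)-\varphi(p)+\langle g(\tilde p),p-\tilde p\rangle$$

has gradient $-\gamma(p)$, and B1 gives the standard bounds

$$\tfrac\mu2|p-\tilde p|^2\leqslant V(p)\leqslant\tfrac L2|p-\tilde p|^2,\qquad2\mu V(p)\leqslant|\gamma(p)|^2\leqslant2LV(p).\tag{10}$$

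From (5) and the restriction on $\varepsilon$,

$$V(p^{k+1})\leqslant V(p^k)-\big(\varepsilon a-\tfrac12L\varepsilon^2b^2\big)\|\gamma(p^k)\|^2\leqslant V(p^k)-\frac{\varepsilon a}{2d^2}|\gamma(p^k)|^2\leqslant q^2V(p^k).$$

Both estimates in 2° now follow from (10) and admissibility. ∎

## 6. Necessity of the convergence condition

When $\rho\lambda>1$, one measurement is consistent with several model imbalances whose average is zero.

**LEMMA 3.** Let $\rho\lambda>1$. There exist $r_0\neq0$, vectors $\gamma_1,\dots,\gamma_s$ and weights $\alpha_i>0$ with sum one, such that all pairs $(r_0,\gamma_i)$ are strictly admissible and $\sum\alpha_i\gamma_i=0$. In particular, no descent rule exists.

*Proof.* Choose $r_0$ for which the infimum in (6) exceeds $1/\rho$. The set

$$\Gamma=\{\gamma:\|r_0-\gamma\|<\rho\|\gamma\|\}$$

is open and contains $r_0$. Suppose its convex hull, which is open too, misses zero. Then some $\xi$ is strictly positive on $\Gamma$, and we may take $\langle\xi,r_0\rangle=1$.

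There is $v$ with $\|v\|<\rho\|P_{r_0,\xi}v\|$. The number $t=\langle\xi,v\rangle$ is not zero, because $\rho<1$. The vector $\gamma=-P_{r_0,\xi}v/t=r_0-v/t$ lies in $\Gamma$ and satisfies $\langle\xi,\gamma\rangle=0$, a contradiction. ∎

By the Hahn–Banach theorem, every strictly admissible pair $(r,\gamma)$ admits an operator $N$ with

$$\operatorname{rank}N\leqslant1,\qquad\|N\|<\rho,\qquad(I+N)\gamma=r.\tag{11}$$

We first treat rules without memory. The choice of $W$ below is the device known from the theory of matrices that remain stable under all positive definite multipliers [9].

**THEOREM 2.** Let $\Phi$ be positively homogeneous, and let one of the following hold:

(i) $\rho\lambda>1$;

(ii) $\Phi$ is linear, $U$ is $R^n$ or $L^2(0,1;R^n)$ with the maximum norm on $R^n$, and $\rho>2/(1+\sqrt n)$.

Then there are a test system and initial prices $p^0\neq\tilde p$, arbitrarily close to $\tilde p$, such that $|p^k-\tilde p|$ never decreases along (4). This holds for all nonnegative step lengths, constant or not.

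*Proof.* We first find a strictly admissible pair with $\langle\Phi(r),\gamma\rangle\leqslant0$. In case (i) it is supplied by lemma 3.

In case (ii) identify vectors with constant functions. Take $2/(1+\sqrt n)<\rho'<\rho$ and put

$$\gamma_0=(1,t,\dots,t),\qquad t=\frac1{1+\sqrt n},\qquad r_0=\gamma_0-\rho'(1,\dots,1).$$

Then $\langle r_0,\gamma_0\rangle=\sqrt n\,(2t-\rho')<0$. For every signed permutation $\Theta$, the pairs $(\Theta r_0,\Theta\gamma_0)$ and $(\Theta\gamma_0,\Theta\gamma_0)$ are strictly admissible. The averages of $\langle\Phi(r),\gamma\rangle$ over these two families are $\tau\langle r_0,\gamma_0\rangle$ and $\tau|\gamma_0|^2$, where $\tau=\frac1n\sum\langle\Phi(e_i),e_i\rangle$. They cannot both be positive, so the required pair exists.

Put $\xi=\Phi(r)$. If $\xi=0$, take the test system with $r(p)=-p$. The iteration then stays at any negative multiple of the vector $r$.

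If $\xi\neq0$, move $\gamma$ slightly so that $\langle\xi,\gamma\rangle<0$, and define

$$Wv=v-\frac{\langle\xi,v\rangle}{|\xi|^2}\,\xi-\frac{\langle\gamma,v\rangle}{\langle\gamma,\xi\rangle}\,\gamma.$$

This operator is self-adjoint, nonnegative and injective, and differs from $I$ by finite rank. It is therefore strongly positive. Moreover $W\xi=-\gamma$. Apply lemma 1 with $N$ from (11) and $\hat p=z=0$, so that $\tilde p=0$. At a price $t\xi$ with $t>0$ the real imbalance is $tr$, and (4) multiplies this price by $1+\varepsilon$. ∎

A coordinator with memory could recognize such a divergence and change its direction. For time-dependent interactions this does not raise the threshold. The proof follows the resisting-oracle scheme of [8]. We answer all experiments by an affine map that has no zero, and afterwards construct a system that gives the same answers.

**THEOREM 3.** Let $U=L^2(0,1;Y)$ and $\rho\lambda>1$. There are $L<\infty$ and $z\neq0$, depending only on $\rho$ and the norms, with the following property. For every deterministic coordinator and every $K$ there is a test system, satisfying B2 and satisfying B1 with $\mu=1/2$ and this $L$, such that

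1° $g(p^0)=0$ and $r(p^0)=z$;

2° $\|r(p^k)\|\geqslant\|z\|$ for $k=0,1,\dots,K$.

The same is true if the coordinator observes $\bar u(p^k)$ and $u_*(\bar c(p^k))$ separately.

*Proof.* **Step 1. A singular average of inverses.** Take $r_0,\gamma_i,\alpha_i$ from lemma 3 and the corresponding operators $N_i$ from (11). Put

$$T_i=I+N_i,\qquad\rho'=\max_i\|N_i\|<\rho,\qquad S=\sum_i\alpha_iT_i^{-1}.$$

Then $Sr_0=\sum\alpha_i\gamma_i=0$, and $S-I$ has finite rank. Hence the range $\mathscr R(S)$ is closed, and both the null space $\mathscr N(S)$ and $\mathscr R(S)^\perp$ are nonzero.

By the Neumann series there is $\delta>0$, depending only on $\rho,\rho',d$, such that for any operators $T,R$

$$\|T-I\|\leqslant\rho',\quad|R-T^{-1}|\leqslant2\delta\quad\Longrightarrow\quad R\text{ is invertible and }\|R^{-1}-I\|\leqslant\rho.\tag{12}$$

**Step 2. A right inverse which is not onto.** Let $Z=\ell^2(\mathbb N;U)$, both norms being formed as $\ell^2$-sums. Let $T_i$ and $S$ act on each component. In $Z$ the range of $S$ is still closed, and $\mathscr N(S)$ and $\mathscr R(S)^\perp$ are separable and infinite-dimensional.

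Choose a closed subspace $Z_1$ of codimension one in $\mathscr N(S)$. Let $H$ map $Z_1$ onto $\mathscr R(S)^\perp$, preserving $|\cdot|$, and vanish on $Z_1^\perp$. Then $\hat S=S+\delta H$ is onto and has a nonzero kernel. It has a bounded right inverse $J$, and the range of $J$ is closed and proper. With $R_i=T_i^{-1}+\delta H$ we have

$$\sum_i\alpha_iR_iJ=\hat SJ=I.\tag{13}$$

Put $\beta=\max_i|R_iJ|$. By (13), $\beta\geqslant1$.

**Step 3. A sequence of costs.** Let $\Omega=\{1,\dots,s\}^{\mathbb N}$ carry the product of the distributions $(\alpha_i)$. The space $L^2(\Omega;Z)$ consists of the square integrable $Y$-valued functions on $\Omega\times\mathbb N\times(0,1)$.

Give the $m$-th point of $\mathbb N$ the weight $2^{-m}$ and multiply the functions there by $2^{m/2}$. The underlying space becomes a standard nonatomic probability space, and is thus isomorphic to $(0,1)$. We obtain a linear bijection between $L^2(\Omega;Z)$ and $U$ that preserves both norms. From now on we identify these spaces.

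Let $J$ and $\hat S$ act pointwise in $\omega$, and define $(\mathbf R_jv)(\omega)=R_{\omega_j}v(\omega)$. Let $M_j$ denote averaging over the coordinate $\omega_j$. It is an orthogonal projection. Functions of finitely many coordinates are dense, so $M_jv\to v$ for every $v$. By (13),

$$M_j\mathbf R_jJM_j=M_j.\tag{14}$$

Set

$$B_j=(I-M_j)\mathbf R_jJM_j,\qquad W_j=M_j+B_j+B_j^*+\big(2\beta^2+\tfrac12\big)(I-M_j).$$

For $v_1=M_jv$ and $v_2=v-v_1$ we have

$$2|\langle B_jv,v\rangle|\leqslant2\beta|v_1||v_2|\leqslant\tfrac12|v_1|^2+2\beta^2|v_2|^2.$$

Consequently $\frac12I\leqslant W_j\leqslant LI$ with $L=5\beta^2$. From (14) we also get $W_jM_j=M_j+B_j=\mathbf R_jJM_j$, that is,

$$(W_j-\mathbf R_jJ)M_j=0.\tag{15}$$

**Step 4. The answers.** The range of $J$ in $U$ is a closed proper subspace. Take a point outside it and subtract a $\|\cdot\|$-nearest point of the subspace, which exists by reflexivity. The resulting vector $z\neq0$ satisfies

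$$\|z-Jv\|\geqslant\|z\|\qquad\text{for all }v\in U.\tag{16}$$

Nothing so far depends on the coordinator or on $K$. Now run the coordinator, answering each price $p^k$ by $z-J(p^k-p^0)$. This defines $p^0,\dots,p^K$.

**Step 5. A system that gives these answers.** Let $\Pi$ be the orthogonal projection onto the span of the vectors $p^k-p^0$, $k\leqslant K$. It has finite rank, so $|(I-M_j)\Pi|\to0$. By (15) the operators

$$\Delta_j=(W_j-\mathbf R_jJ)\Pi\hat S=(W_j-\mathbf R_jJ)(I-M_j)\Pi\hat S$$

tend to zero in norm. Fix $j$ with $|\Delta_j|\leqslant\delta$ and put $R=\mathbf R_j+\Delta_j$. Since $\hat SJ=I$,

$$RJv=W_jv\qquad\text{for }v\in\mathscr R(\Pi).\tag{17}$$

The operator $(Tv)(\omega)=T_{\omega_j}v(\omega)$ satisfies $\|T-I\|\leqslant\rho'$, and $R-T^{-1}=\delta H+\Delta_j$. By (12), the operator $N=R^{-1}-I$ exists and $\|N\|\leqslant\rho$.

Apply lemma 1 with $W_j$, $N$, $z$, $\mu=1/2$ and $\hat p=p^0$. The real imbalance of this system is

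$$r(p)=z-R^{-1}W_j(p-p^0).$$

By (17) it equals $z-J(p^k-p^0)$ at $p^0,\dots,p^K$. By induction, the coordinator chooses exactly these prices when applied to this system. Assertion 1° follows from (3), and 2° from (16). Finally, $\bar u(p)=-\frac14(p-p^0)$ is known in advance, so observing it adds no information. ∎

Below $1/\lambda$, theorem 1 bounds the number of experiments needed to halve the imbalance in terms of $\rho,\mu,L$ and the norms. Theorem 3 shows that above $1/\lambda$ no such bound exists, even if coordination starts at the price that is optimal for the model.

## 7. Evaluation of the threshold

For $U=L^2(0,1;Y)$ let $\sigma$ be the least constant such that

$$\Big\|v-\int_0^1v(t)\,dt\Big\|\leqslant\sigma\|v\|\qquad\text{for all }v\in U.$$

In scalar $L^p$ spaces, the connection between this centering operator and minimal projections onto hyperplanes is known from [5].

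**THEOREM 4.** For $U=L^2(0,1;Y)$ we have $\lambda=\sigma$. If $\rho\sigma<1$, there is a descent rule that acts separately at each instant: $\Phi(r)(t)=\psi(r(t))$.

*Proof.* Let $v$ have mean $r\neq0$, regarded as a constant function. The functions $v_j(t)=v(jt\bmod1)$ converge weakly to $r$, and $\|v_j\|=\|v\|$, $\|v_j-r\|=\|v-r\|$. If $\langle\xi,r\rangle=1$, then $P_{r,\xi}v_j-(v_j-r)\to0$. Hence $\|v-r\|\leqslant\lambda\|v\|$. For $r=0$ this holds because $\lambda\geqslant1$. Thus $\sigma\leqslant\lambda$.

Now let $\rho\sigma<1$. Choose $\ell>\sigma\geqslant1$ and $\delta>0$ with $\ell(\rho+2\delta)<1$. For $y\in Y$ with $\|y\|=1$ put

$$h(w)=\ell^2\|w-y\|^2-\|w\|^2,\qquad w\in Y.$$

Let $\check h(w)$ be the infimum of $\sum\alpha_ih(w_i)$ over all finite convex combinations $w=\sum\alpha_iw_i$. Since $h$ is continuous and bounded below, $\check h$ is finite, convex and locally bounded above, hence continuous.

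Applying the definition of $\sigma$ to step functions with values $w_i-y$ gives $\check h(0)\geqslant0$. Let $-\eta$ be a subgradient of $\check h$ at zero. Then

$$\langle\eta,w\rangle\geqslant\|w\|^2-\ell^2\|w-y\|^2\qquad\text{for all }w\in Y.$$

Taking $|w|=1$ shows that $|\eta|\leqslant4\ell^2$.

Let $(y_i)$ be dense in the sphere $\|y\|=1$, with corresponding vectors $\eta_i$. Put $\psi(0)=0$ and $\psi(y)=\|y\|\eta_i$, where $i$ is the first index with $\big\|y/\|y\|-y_i\big\|\leqslant\delta$. The map $\psi$ is Borel and positively homogeneous, and

$$\langle\psi(y),w\rangle\geqslant\|w\|^2-\ell^2\big(\|w-y\|+\delta\|y\|\big)^2\qquad\text{for all }y,w\in Y.$$

Integration and Minkowski's inequality give (5), with $a=1-\ell^2(\rho+2\delta)^2$ and $b=8\ell^2$. By lemma 3 we must have $\rho\lambda\leqslant1$. Letting $\rho$ increase to $1/\sigma$ yields $\lambda\leqslant\sigma$. ∎

**THEOREM 5.**

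1° If $\dim U\geqslant3$, then $\lambda=1$ if and only if $\|\cdot\|$ comes from a scalar product.

2° For $U=L^2(0,1;R^n)$, with the maximum or the sum norm on $R^n$ and $n\geqslant5$, we have $\lambda=2-2/n$.

3° For a given $d$, the least value of $1/\lambda$ over all spaces $L^2(0,1;Y)$ is $\max\{1/2,\ 2/(1+d)\}$.

*Proof.* 1° For a Hilbert norm, use the projections orthogonal in that norm.

For the converse we use Kakutani's theorem [6]: a three-dimensional real normed space is Euclidean if each of its planes is the range of a projection of norm one. Let $\lambda=1$ and let $Z\subset U$ have dimension three. For $r\in Z$ every $P_{r,\xi}$ maps $Z$ into itself. By compactness, $Z$ has a projection of norm one with kernel spanned by $r$. The adjoints of these projections show that $Z^*$ satisfies Kakutani's condition. Thus every such $Z$ is Euclidean, and the parallelogram law holds in $U$.

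2° We compute $\sigma$. The centering operator is self-adjoint, so by duality it suffices to treat the sum norm; the scaling of the norm does not affect $\sigma$. We regard $v$ as a random vector with mean $m$. If $v$ is uniformly distributed on $e_1,\dots,e_n$, then $\|v\|_1=1$ and $\|v-m\|_1=2-2/n$. This gives the lower bound.

For the upper bound the case $m=0$ is trivial. After scaling and changing signs we may assume $m_i\geqslant0$ and $\sum m_i=1$. Replace each nonzero value of $v$ by $\|v\|_1\operatorname{sgn}(v_i)e_i$, drawing $i$ with probability $|v_i|/\|v\|_1$. This preserves $m$ and $\|v\|_1$. By Jensen's inequality it does not decrease $\mathbb E\|v-m\|_1^2$. So we may take $v=\tau e_i$ with random $\tau$ and $i$.

Put

$$h=\frac2n,\qquad\ell=2-h,\qquad k=\ell^2-1,\qquad\nu=\ell(1-h),\qquad x_i=2m_i.$$

Let $\eta_i=\ell(1-h^2/x_i)$ if $x_i>h^2$, and $\eta_i=0$ otherwise. Then $0\leqslant\eta_i\leqslant2$, and

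$$\sum_im_i\eta_i\geqslant\ell\sum_i(m_i-h^2/2)=\nu.$$

We claim that for all $\tau$ and $i$

$$\|\tau e_i-m\|_1^2\leqslant\ell^2\tau^2-2\eta_i\tau+2\nu.\tag{18}$$

Since $\mathbb E(\eta_i\tau)=\sum m_i\eta_i$, taking expectations in (18) will give $\sigma\leqslant\ell$.

The norm in (18) equals either $1-\tau$ or $\tau+1-x_i$. By the discriminant test it suffices to check

$$(\eta_i-1)^2\leqslant k(2\nu-1),\qquad(1-x_i+\eta_i)^2\leqslant k\big(2\nu-(1-x_i)^2\big).\tag{19}$$

For $n\geqslant5$ we have $k(2\nu-1)\geqslant\frac{39}{25}\cdot\frac{23}{25}>1$. This proves the first inequality, and also the second when $\eta_i=0$.

If $x=x_i\in(h^2,2]$, the right side of the second inequality minus its left side equals

$$\frac{\ell(x-h)^2}{x}\Big[2\ell+2(1-h)^2-\ell\Big(x+\frac{h^2}x\Big)\Big].$$

On this interval $x+h^2/x\leqslant2+h^2/2$. The bracket is therefore at least $2(1-h)^2-\ell h^2/2$, which is positive for $h\leqslant2/5$. This proves (19) and hence 2°.

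3° Lemma 2 gives the lower bound on $1/\lambda$. It remains to attain it for $1\leqslant d\leqslant3$, since the example with $d=3$ serves for larger $d$.

Let $Y$ have an orthonormal basis $e_0,e_1,\dots$, and choose $\theta$ with $\cos2\theta=1/d$. For $j\geqslant1$ put

$$f_j=e_j\cos\theta+e_0\sin\theta,\qquad w_j=d\,(e_j\cos\theta-e_0\sin\theta),$$

and define

$$\|y\|=\max\Big\{|y|/d,\ \sup_j|\langle f_j,y\rangle|\Big\}.$$

Then $\|y\|\leqslant|y|\leqslant d\|y\|$. We have $\langle f_j,w_j\rangle=1$ and $\langle f_i,w_j\rangle=-(d-1)/2$ for $i\neq j$, so $\|w_j\|=1$. If $m$ is the mean of $w_1,\dots,w_s$, then for $j\leqslant s$

$$\|w_j-m\|\geqslant\langle f_j,w_j-m\rangle=\Big(1-\frac1s\Big)\frac{1+d}2.$$

Letting $s\to\infty$ gives $\lambda=\sigma\geqslant(1+d)/2$. ∎

By 3°, the linear algorithm (2) with $E=I$ already has the best threshold that can be guaranteed over all norms with a given $d\leqslant3$. For larger $d$ a nonlinear rule can do much better, as Table 1 shows.

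**Table 1.** Thresholds for $\rho$ in $L^2(0,1;R^n)$ with the maximum norm on $R^n$

| | formula | $n=5$ | $n=9$ | $n=25$ | $n=100$ |
|---|---|---|---|---|---|
| Euclidean theory and equivalence of norms (sufficient only) | $1/\sqrt n$ | 0.447 | 0.333 | 0.200 | 0.100 |
| linear gain independent of the costs (exact) | $2/(1+\sqrt n)$ | 0.618 | 0.500 | 0.333 | 0.182 |
| any deterministic coordinator (exact) | $n/(2n-2)$ | 0.625 | 0.563 | 0.521 | 0.505 |

For static interactions, $U=R^n$, theorems 1 and 2 give the threshold $1/\lambda$ for positively homogeneous rules. Bohnenblust [1] proved that every hyperplane of an $n$-dimensional normed space is the range of a projection of norm at most $2-2/n$. This threshold is therefore at least $n/(2n-2)$ in every norm. In particular, with two prices any $\rho<1$ is admissible.

## 8. Final conclusions

The Hilbert norm is essential to the convergence theory of the IBMF. Under B1 and B2, for interactions in $L^2(0,1;Y)$, a guaranteed rate is available for every $\rho<1$ only when the error norm comes from a scalar product. In general the threshold is $1/\sigma\geqslant1/2$. A rule without memory works below it, and no deterministic use of past measurements guarantees a rate above it.

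The obstruction concerns the information used in (2). A coordinator that can also evaluate $g$ may iterate (9), solving one model problem per experiment, and then converges for every $\rho<1$ in every norm. Access to the model imbalance thus leaves the threshold unchanged in a Hilbert norm and raises it in every other norm of this class.

Theorem 3 needs infinite dimension, since in $R^n$ a coordinator with memory can search a grid. Its test systems are not required to be causal in time. Randomized coordinators and the boundary case $\rho\lambda=1$ are not settled here.

## References

1. Bohnenblust F.: Convex regions and projections in Minkowski spaces. *Ann. of Math.* **39** (1938) 301–308.
2. Campanato S.: On the condition of nearness between operators. *Ann. Mat. Pura Appl.* **167** (1994) 243–256.
3. Colombino M., Simpson-Porco J. W., Bernstein A.: Towards robustness guarantees for feedback-based optimization. *Proc. 58th IEEE Conference on Decision and Control* (2019).
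4. Findeisen W., Bailey F. N., Brdyś M., Malinowski K., Tatjewski P., Woźniak A.: Control and coordination in hierarchical systems. Chichester 1980.
5. Franchetti C.: The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant. *Boll. Un. Mat. Ital. B* (7) **4** (1990) 803–821.
6. Kakutani S.: Some characterizations of Euclidean space. *Japan. J. Math.* **16** (1939) 93–97.
7. Kornilov N., Gorbunov E., Alkousa M., Stonyakin F., Dvurechensky P., Gasnikov A.: Intermediate gradient methods with relative inexactness. arXiv:2310.00506 (2023).
8. Nemirovsky A. S., Yudin D. B.: Problem complexity and method efficiency in optimization. New York 1983.
9. Ostrowski A., Schneider H.: Some theorems on the inertia of general matrices. *J. Math. Anal. Appl.* **4** (1962) 72–84.
10. Polyak B. T.: Introduction to optimization. New York 1987.
11. Ruszczyński A.: Convergence conditions for the interaction balance algorithm based on an approximate mathematical model. *Control and Cybernetics* **5**, 4 (1976).
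12. Vasin A., Gasnikov A.: Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643 (2026).
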